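\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{pgfplots}
\pgfplotsset{compat=1.9}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{mainthm}{Theorem \ref{thm:main}}

\newcommand{\xs}{x^*}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Larger Step: When Does SGD Beat Every\\ Deterministic Algorithm?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) follows, on average, the gradient of the loss convolved with its own noise. Kleinberg, Li and Yuan proved that if the loss is $L$-smooth and the convolved loss is $c$-one point strongly convex, then SGD with step size $\eta<c/L^2$ reaches a ball around the target and remains near it. For these step sizes, however, the ball contains every local minimum, and gradient descent (GD) reaches it too.

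We extend the theorem to all $\eta<2/L$, which is the largest possible range. Our bound holds with high probability for all iterates simultaneously, improves the contraction factor from $1-2\eta c+\eta^2L^2$ to $\exp(-2\eta c+\eta^2Lc)$ up to a prefactor, and allows local minima of unbounded curvature. The radius is optimal up to a constant, and at $\eta=1/L$ no randomized algorithm contracts faster by more than a constant in the exponent.

Above $c/L^2$, noise gives a provable advantage. With $\eta=1/L$ and $\kappa=L/c$, SGD attains in $O(\kappa\log\kappa)$ steps an accuracy for which every deterministic algorithm needs a number of queries exponential in the dimension.
\end{abstract}

\section{Introduction}
Most neural networks are trained by stochastic gradient descent (SGD) or a close relative. Given a loss $f:\R^d\to\R$ and a step size $\eta$, SGD iterates
$x_{t+1}=x_t-\eta(\nabla f(x_t)+\omega_t)$,
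where the noise $\omega_t$ has mean zero given the past.

For a convex loss, the noise is the price of a cheap gradient. For a non-convex loss it can also be useful, since it may carry the iterate out of a local minimum where gradient descent (GD) would stop. One would like a theorem that says when this happens, and how much is gained.

Kleinberg, Li and Yuan \cite{kly} proposed to study the auxiliary points $y_t\triangleq x_t-\eta\nabla f(x_t)$. Since $x_{t+1}=y_t-\eta\omega_t$, these satisfy
\begin{equation}
y_{t+1}=y_t-\eta\omega_t-\eta\nabla f(y_t-\eta\omega_t).
\label{eqn:update}
\end{equation}
In expectation, (\ref{eqn:update}) is a gradient step on the convolution of $f$ with the scaled noise. The convolution can have a single minimum even when $f$ has many, so they placed their convexity assumption on it.

To allow state dependent noise, we attach to each $y$ a nonempty set $\W(y)$ of mean zero distributions, and assume that the law of $\omega_t$ given the past belongs to $\W(y_t)$. Their assumption then reads as follows (see Appendix \ref{app:discussion} for the correspondence).

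\begin{assump}[Main Assumption]
\label{assump:main}
There are a point $\xs$ and a constant $c>0$ such that for every $y\in\R^d$ and every $W\in\W(y)$,
\[
\ip{\E_{\omega\sim W}\nabla f(y-\eta\omega)}{y-\xs}\ge c\|y-\xs\|^2 .
\]
\end{assump}

Suppose that $f$ is $L$-smooth and $\|\omega_t\|\le r$, and write $\kappa\triangleq L/c$. The main theorem of \cite{kly} requires $\eta<\min\{\frac1{2L},\frac c{L^2},\frac1{2c}\}$. It states that, with probability $1/2$, the squared distance from $y_t$ to $\xs$ falls to $O(\eta r^2/c)$, and stays within a factor $O(\log T_2)$ of that level for $T_2$ further steps.

However, the condition $\eta<c/L^2$ keeps this theorem from certifying an escape. Convolution changes the gradient by at most $\eta Lr$, so every stationary point of $f$ is within $\eta Lr/c$ of $\xs$. Since
\begin{equation}
\Big(\frac{\eta Lr}{c}\Big)^2=\frac{\eta L^2}{c}\cdot\frac{\eta r^2}{c},
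\label{eqn:ratio}
\end{equation}
all local minima lie inside the guaranteed ball when $\eta<c/L^2$. To show that SGD leaves a local minimum and keeps away from it, we need the same radius for $\eta\gg c/L^2$. Our main theorem provides it.

\begin{thm}[Main Theorem, Informal]
\label{thm:main}
Let $f$ be $L$-smooth, let the noise be bounded by $r$, and let Assumption \ref{assump:main} hold with a step size $\eta\le1.99/L$. Put $\lambda=2\eta c-\eta^2Lc$. With probability at least $1-\delta$, for all $t\ge0$,
\[
\|y_t-\xs\|^2\le O\Big(e^{-\lambda t}\|y_0-\xs\|^2+\frac{\eta r^2}{c}\log\frac{2+\lambda t}{\delta}\Big).
\]
\end{thm}

The formal version covers every $\eta<2/L$. It also needs smoothness only up to an additive error, so $L$ can be the curvature of the loss at large scales, however sharp its local minima are. At $\eta=1/L$ the initial error decays on a time scale of $\kappa$ steps, whereas the best time scale available in \cite{kly} is $\kappa^2$.

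Section \ref{sec:lower} complements the theorem with lower bounds. In high dimension, no deterministic algorithm improves on the radius $\eta Lr/c$ of GD by more than a constant without exponentially many queries (Theorem \ref{thm:det}). So the factor $\eta L^2/c$ in (\ref{eqn:ratio}) is an advantage of SGD over all such algorithms, and it appears at the step size where the theorem of \cite{kly} stops. We also show that the time scale $\kappa$ is optimal among randomized algorithms (Theorem \ref{thm:rand}), and that the radius is tight for SGD, including its logarithm (Theorem \ref{thm:radius}).

\subsection{Related Work}
The closest result after \cite{kly} is due to Nitanda, Kikuchi, Maeda and Wu \cite[Proposition 1]{nitanda}. For state independent noise their convexity assumption is Assumption \ref{assump:main}, and for $\eta\le1/(2L)$ they bound the \emph{time average} of $\E\|y_t-\xs\|^2$ over $T$ steps by $O(1/T)+O(\eta r^2/c)$. They attribute their larger step size to giving up the last iterate. Theorem \ref{thm:main} gives this radius for individual iterates, with exponential decay of the initial error, sub-Gaussian tails, and the full range of step sizes. Other analyses of smoothing assume that the smoothed gradient is close to that of a Polyak--\L ojasiewicz (PL) or strongly convex function \cite{vardhan}, or that the smoothed losses are locally strongly convex \cite{hazan,sato}. Escape by large steps without noise is studied in \cite{mohtashami}.

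Without noise, Assumption \ref{assump:main} is the restricted secant inequality. If the only other hypothesis is $\|\nabla f(x)\|\le L\|x-\xs\|$, then the step size $c/L^2$ and the time scale $\kappa^2$ are optimal \cite{guille}. With a Lipschitz gradient, $f$ is $(c/L,L)$-strongly quasar-convex, and the time scale $\kappa$ for noiseless GD follows from Hermant, Aujol, Dossal and Rondepierre \cite[Proposition 3]{hermant}. Like theirs, our potential adds the function value to the squared distance. In our setting $f$ itself need not be quasar-convex or PL, and $\xs$ need not be a stationary point. Smoothness with an additive error is modeled on the inexact oracles of \cite{devolder}.

Lower bounds ruling out further acceleration are known for quasar-convex functions \cite{hinder} and PL functions \cite{yue}. Theorem \ref{thm:rand} treats the restricted secant inequality. It combines the chain functions of \cite{carmon}, geometrically decaying scales as in \cite{yue}, and the random rotation argument of \cite{woodworth,carmon}. Randomization is known to be necessary for finding stationary points of nonsmooth functions at a dimension free cost \cite{jordan}, and Kornowski \cite{kornowski} recently made that gap exponential. Theorem \ref{thm:det} concerns smooth functions and the distance to $\xs$. It uses the familiar device of hiding a direction nearly orthogonal to all queries (see, e.g., \cite{jin}), together with Lasry--Lions regularization \cite{lasry}.

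\section{Motivating Example}
\label{sec:example}
\begin{figure}[t]
\centering
\begin{tikzpicture}
\begin{axis}[width=0.62\textwidth,height=4.6cm,xmin=-1.3,xmax=1.3,ytick=\empty,xlabel={$x$}]
\addplot[blue,thick,domain=-1.3:1.3,samples=400]{x*x/2-0.0637*cos(900*x)};
\addplot[red,thick,dashed,domain=-1.3:1.3,samples=60]{x*x/2+0.0067};
\end{axis}
\end{tikzpicture}
\caption{The loss $f_1$ (solid) and its convolution with the scaled noise (dashed), for $c=1$, $r=4$ and $\eta=0.05$.}
\label{fig:example}
\end{figure}

Figure \ref{fig:example} shows a parabola with ripples. Let the noise be uniform on $[-r,r]$, let $\eta c\le1/5$, and for an integer $k\ge1$ define $f_k$ by
\[
f_k'(x)=cx+\frac r4\sin\frac{k\pi x}{\eta r}.
\]
The noise averages the sine over $k$ full periods, so $\E f_k'(y-\eta\omega)=cy$, and Assumption \ref{assump:main} holds with $\xs=0$. The local minima of $f_k$ are spread over the interval $|x|<r/(4c)$.

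First take $k=1$. The smoothness constant is between $\pi/(4\eta)$ and $1/\eta$, so neither $\eta<c/L^2$ nor $\eta\le1/(2L)$ holds. Theorem \ref{thm:main} applies and gives the radius $O(r\sqrt{\eta/c})$. This is only an $O(\sqrt{\eta c})$ fraction of the interval that contains the local minima.

Now let $k$ grow. The curvature at the local minima tends to infinity, but the first order Taylor error of $f_k$ at displacement $h$ is always at most
\[
\frac c2h^2+\frac r2|h|\le\frac{h^2}{2\eta}+\frac{\eta r^2}{4}.
\]
Thus $f_k$ is $(1/\eta)$-smooth up to an additive error $\eta r^2/4$. Our formal theorem needs nothing more, and gives the radius $O(r\sqrt{\eta/c})$ uniformly in $k$.

\section{Main Theorem}
\label{sec:main}
All norms are Euclidean, and the starting point $x_0$ is fixed.

\begin{definition}[Smoothness]
\label{def:smooth}
A differentiable function $f:\R^d\to\R$ is $(L,\Delta)$-smooth if for all $x,x'$,
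\[
|f(x')-f(x)-\ip{\nabla f(x)}{x'-x}|\le\frac L2\|x'-x\|^2+\Delta .
\]
It is $L$-smooth if this holds with $\Delta=0$, that is, if $\nabla f$ is $L$-Lipschitz.
\end{definition}

\begin{mainthm}[Main Theorem]
Let $f$ be $(L,\Delta)$-smooth, and let all noise distributions be supported on $\{\|\omega\|\le r\}$. Let Assumption \ref{assump:main} hold with $0<c\le L$ and $0<\eta<2/L$. Define
\[
\gamma\triangleq2-\eta L,\qquad \lambda\triangleq\gamma\eta c,\qquad
b\triangleq\big(\eta r(1+\eta L)+5\sqrt{\eta\Delta}\big)^2,\qquad R\triangleq\sqrt{b/\lambda}.
\]
Fix an integer $T_1\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge T_1$,
\begin{equation}
\|y_t-\xs\|\le\frac2{\sqrt\gamma}\left(e^{-\lambda t/2}\|y_0-\xs\|+23R\sqrt{\log\frac{2+\lambda(t-T_1)}{\delta}}\right).
\label{eqn:main}
\end{equation}
Moreover, for every $t\ge0$,
\begin{equation}
\big(\E\|y_t-\xs\|^2\big)^{1/2}\le\frac2{\sqrt\gamma}\Big(e^{-\lambda t/2}\|y_0-\xs\|+3R\Big),
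\label{eqn:mean}
\end{equation}
and (\ref{eqn:mean}) remains true if the noise distributions only satisfy $\E\|\omega\|^2\le r^2$.
\end{mainthm}
The proof is in Section \ref{sec:proof}.

\textbf{Remark.}
For $\Delta=0$, our $b$ is the $b$ of \cite{kly}, while $\lambda=2\eta c-\eta^2Lc$ is at least their $\lambda_0\triangleq2\eta c-\eta^2L^2$. In their range of step sizes $\gamma>3/2$, so (\ref{eqn:main}) with $\delta=1/2$ recovers their theorem up to numerical constants, with $\log(2+\lambda T_2)$ in place of $\log T_2$. In general, $R^2=\Theta((\eta r^2+\Delta)/c)$ whenever $\eta L$ is bounded away from $2$. The bounds carry over to the actual iterates, because $\|x_{t+1}-y_t\|\le\eta r\le R$.

Assumption \ref{assump:main} is more plausible near $\xs$ than on all of $\R^d$. Over a finite horizon, a ball is enough.

\begin{corollary}[Local Version]
\label{cor:local}
Suppose $b>0$, fix a horizon $T$, and put
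\[
H\triangleq\frac2{\sqrt\gamma}\left(\|y_0-\xs\|+23R\sqrt{\log\frac{2+\lambda T}\delta}\right).
\]
If the hypotheses of Theorem \ref{thm:main} hold with Assumption \ref{assump:main} required only for $\|y-\xs\|\le4H$, then with probability at least $1-\delta$, inequality (\ref{eqn:main}) with $T_1=0$ holds for all $t\le T$.
\end{corollary}

We prove the corollary at the end of Section \ref{sec:proof}. The next theorem makes precise why the larger step sizes matter.

\begin{thm}
\label{thm:small}
Let $f$ be $L$-smooth, and let Assumption \ref{assump:main} hold with noise bounded by $r$. Then every stationary point of $f$ is within $\eta Lr/c$ of $\xs$. Moreover, GD with any constant step size in $(0,2/L)$ satisfies $\limsup_t\|x_t-\xs\|\le\eta Lr/c$. If $\eta<c/L^2$, then $(\eta Lr/c)^2\le2b/\lambda_0$.
\end{thm}
\begin{proof}
See Appendix \ref{app:small}.
\end{proof}

The ball guaranteed in \cite{kly} has squared radius $20b/\lambda_0$. It therefore contains all stationary points, and GD enters it from every starting point.

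\section{Proof for Theorem \ref{thm:main}}
\label{sec:proof}
We need one concentration inequality and one consequence of smoothness.

\begin{thm}[Azuma--Hoeffding, maximal form \cite{hoeffding,mcdiarmid}]
\label{thm:azuma}
Let $M_0=0,M_1,\dots,M_N$ be a martingale. Suppose that, given the past, $M_{j+1}-M_j$ lies in an interval of length at most $\ell_j$, where $\ell_j$ is deterministic. Then for $u>0$,
\[
\Pr\Big(\max_{j\le N}M_j\ge u\Big)\le\exp\Big(-\frac{2u^2}{\sum_{j<N}\ell_j^2}\Big).
\]
\end{thm}

\begin{lemma}
\label{lem:grad}
If $f$ is $(L,\Delta)$-smooth, then $\|\nabla f(x)-\nabla f(x')\|^2\le L^2\|x-x'\|^2+8L\Delta$.
\end{lemma}
The lemma is proved in Appendix \ref{app:grad}.

Replacing $f$ by $\eta f$ and $\omega_t$ by $\eta\omega_t$ turns $(\eta,L,c,r,\Delta)$ into $(1,\eta L,\eta c,\eta r,\eta\Delta)$, and changes neither the iterates nor $\gamma,\lambda,b$. So we assume $\eta=1$, and hence $c\le L<2$. We also translate so that $\xs=0$ and $f(0)=0$. We may assume $b>0$: otherwise the run is deterministic, and we let $\Delta\downarrow0$.

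Put $\beta\triangleq\sqrt{L^2r^2+8L\Delta}\le Lr+4\sqrt\Delta$. By Lemma \ref{lem:grad},
\begin{equation}
\|\nabla f(y-\omega)-\nabla f(y)\|\le\beta\qquad\text{whenever }\|\omega\|\le r.
\label{eqn:beta}
\end{equation}
Since $\lambda\le L(2-L)\le1$ and $\sqrt b=r+Lr+5\sqrt\Delta$, we have
\begin{equation}
(r+\beta)^2+2\Delta\le b\le R^2,\qquad \Delta\le\frac{R^2}{25},\qquad \frac{\beta^2}\gamma\le\frac b\gamma=cR^2\le2R^2 .
\label{eqn:constants}
\end{equation}
The rest of the argument consists of four steps.

\medskip\noindent
\textbf{Step 1.} For large step sizes, the distance to $\xs$ can increase even without noise. We therefore measure progress by
\[
V(y)\triangleq f(y)+\frac\gamma2\|y\|^2+2R^2,\qquad U(y)\triangleq\sqrt{V(y)},
\]
and first show that $U$ is well defined and comparable to the distance.

Assumption \ref{assump:main} and (\ref{eqn:beta}) give
\begin{equation}
\ip{\nabla f(y)}{y}\ge c\|y\|^2-\beta\|y\|.
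\label{eqn:radial}
\end{equation}
By the mean value theorem, $f(y)=\ip{\nabla f(sy)}{y}$ for some $s\in(0,1)$, so $f(y)\ge-\beta\|y\|$. As $f(0)=0$, this forces $\|\nabla f(0)\|\le\beta$. Smoothness then gives $f(y)\le\beta\|y\|+\frac L2\|y\|^2+\Delta$. Using $L+\gamma=2$, we obtain
\[
\frac\gamma2\|y\|^2-\beta\|y\|+2R^2\le V(y)\le\|y\|^2+\beta\|y\|+\Delta+2R^2 .
\]
The left side is at least $2R^2-\frac{\beta^2}{2\gamma}$, and also at least $\frac\gamma4\|y\|^2+2R^2-\frac{\beta^2}\gamma$. Hence, by (\ref{eqn:constants}),
\begin{equation}
\max\Big\{R,\frac{\sqrt\gamma}2\|y\|\Big\}\le U(y)\le\|y\|+\frac32R .
\label{eqn:sandwich}
\end{equation}
Smoothness also gives $V(y+h)\le V(y)+\ip{\nabla V(y)}h+\|h\|^2+\Delta$. Take $h=-\nabla V(y)/2$. Since $V(y+h)\ge R^2\ge\Delta$, we get
\begin{equation}
\|\nabla V(y)\|\le2U(y).
\label{eqn:gradV}
\end{equation}

\medskip\noindent
\textbf{Step 2.} We bound the change of $V$ in one step. The squared gradient, which forces $\eta<c/L^2$ in \cite{kly}, is paid for exactly by the decrease of $f$.

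Let $\F_t=\sigma\{\omega_0,\dots,\omega_{t-1}\}$ and $U_t=U(y_t)$. Write $y=y_t$, $\omega=\omega_t$ and $g=\nabla f(y-\omega)$, so that $y_{t+1}=y-\omega-g$. Then
\begin{align*}
f(y_{t+1})&\le f(y-\omega)-\frac\gamma2\|g\|^2+\Delta,\\
f(y-\omega)&\le f(y)-\ip{\nabla f(y)}\omega+\frac L2\|\omega\|^2+\Delta,\\
\frac\gamma2\|y_{t+1}\|^2&=\frac\gamma2\|y\|^2-\gamma\ip y{\omega+g}+\frac\gamma2\|\omega\|^2+\gamma\ip\omega g+\frac\gamma2\|g\|^2 .
\end{align*}
Adding the three lines cancels $\|g\|^2$ and leaves
\begin{equation}
U_{t+1}^2-U_t^2\le X_t+\Big(\|\omega\|^2+\gamma\ip\omega{g-\nabla f(y)}+2\Delta\Big),
\label{eqn:onestep}
\end{equation}
where $X_t\triangleq-\gamma\ip y{\omega+g}+(\gamma-1)\ip{\nabla f(y)}\omega$. The term in parentheses is at most $r^2+2r\beta+2\Delta\le b=\lambda R^2$. Assumption \ref{assump:main} gives $\E[X_t|\F_t]\le-\lambda\|y\|^2$. With $Z_t\triangleq X_t-\E[X_t|\F_t]$, we conclude that
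\[
U_{t+1}^2\le U_t^2-\lambda(\|y\|^2-R^2)+Z_t .
\]
We claim that $\|y\|^2-R^2\ge U_t(U_t-3R)$. If $U_t\ge\frac32R$, this follows from $\|y\|^2\ge(U_t-\frac32R)^2$. Otherwise $R\le U_t<\frac32R$, and the right side is at most $-R^2$. Therefore
\begin{equation}
U_{t+1}^2\le U_t^2-\lambda U_t(U_t-3R)+Z_t .
\label{eqn:drift}
\end{equation}

\medskip\noindent
\textbf{Step 3.} The fluctuation $Z_t$ is at most proportional to $U_t$. Passing from $U_t^2$ to $U_t$ thus gives a linear recursion with bounded noise.

Substituting $\nabla f(y)=\nabla V(y)-\gamma y$ in the last term of $X_t$ yields
\[
X_t+\gamma\ip y{\nabla f(y)}=(\gamma-1)\ip{\nabla V(y)}\omega-\gamma\ip y{\gamma\omega+g-\nabla f(y)}.
\]
We have $|\gamma-1|\le1$, and $\gamma\|y\|\le2\sqrt\gamma\,U_t\le3U_t$ by (\ref{eqn:sandwich}). By (\ref{eqn:beta}) and (\ref{eqn:gradV}), the right side has absolute value at most
\[
2U_tr+3U_t(2r+\beta)\le8U_t\sqrt b .
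\]
The term $\gamma\ip y{\nabla f(y)}$ is $\F_t$-measurable. So, given $\F_t$, the variable $\zeta_t\triangleq Z_t/(2U_t)$ has mean zero and lies in an interval of length $8\sqrt b$.

Let $q\triangleq1-\lambda/2$. Combining $2U_tU_{t+1}\le U_t^2+U_{t+1}^2$ with (\ref{eqn:drift}) and dividing by $2U_t$, we get
\[
U_{t+1}-3R\le q\,(U_t-3R)+\zeta_t .
\]
Since $U_0-3R\le\|y_0\|$ and $0<q\le e^{-\lambda/2}$, it follows that
\begin{equation}
U_t\le e^{-\lambda t/2}\|y_0\|+3R+S_t,\qquad S_t\triangleq\sum_{j<t}q^{t-1-j}\zeta_j .
\label{eqn:unrolled}
\end{equation}

\medskip\noindent
\textbf{Step 4.} It remains to control $S_t$ at all times. We apply a union bound over blocks of $n\triangleq\lceil1/\lambda\rceil$ steps.

For $k\ge1$, the $k$-th block consists of the times from $T_1+(k-1)n$ to $N\triangleq T_1+kn-1$. The sequence $M_t\triangleq q^{N-t}S_t=\sum_{j<t}q^{N-1-j}\zeta_j$, for $0\le t\le N$, is a martingale. Its increments satisfy the hypothesis of Theorem \ref{thm:azuma} with
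\[
\sum_{j<N}\ell_j^2\le\frac{64b}{1-q^2}\le\frac{64b}{3\lambda/4}\le86R^2 .
\]
Hence, except with probability $\frac\delta{k(k+1)}$,
\[
\max_{t\le N}M_t\le R\sqrt{43\log\frac{k(k+1)}\delta}.
\]
These failure probabilities sum to $\delta$. Suppose that no failure occurs, and let $t$ be in the $k$-th block. Then $N-t\le1/\lambda$, so $q^{N-t}\ge(1-\lambda/2)^{1/\lambda}\ge1/2$ by Bernoulli's inequality. Also $k+1\le2+\lambda(t-T_1)$. Writing $\Lambda\triangleq\log\frac{2+\lambda(t-T_1)}\delta$, we obtain
\[
S_t\le2R\sqrt{86\Lambda}\le19R\sqrt\Lambda .
\]
As $\Lambda\ge\log2$, we have $3R\le4R\sqrt\Lambda$. Now (\ref{eqn:main}) follows from (\ref{eqn:unrolled}) and (\ref{eqn:sandwich}).

For (\ref{eqn:mean}), assume only that $\E\|\omega\|^2\le r^2$. Lemma \ref{lem:grad} gives $\E\|\nabla f(y-\omega)-\nabla f(y)\|^2\le\beta^2$. So (\ref{eqn:radial}) and the rest of Step 1 still hold. By Cauchy--Schwarz, the term in parentheses in (\ref{eqn:onestep}) has conditional mean at most $b$. Hence $\E[U_{t+1}^2|\F_t]\le(1-\lambda)U_t^2+3\lambda RU_t$. For $m_t\triangleq(\E U_t^2)^{1/2}\ge\E U_t$, this gives $m_{t+1}^2\le m_t^2-\lambda m_t(m_t-3R)$. As in Step 3, we get $m_{t+1}-3R\le q(m_t-3R)$, and (\ref{eqn:mean}) follows from (\ref{eqn:sandwich}). \qed

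\begin{proof}[Proof of Corollary \ref{cor:local}]
Inequality (\ref{eqn:sandwich}) at $y$ uses Assumption \ref{assump:main} only near $0$ and on the segment from $0$ to $y$. So it holds for $\|y\|\le4H$. Steps 2 and 3 at time $t$ use the assumption at $y_t$, and (\ref{eqn:sandwich}) at $y_t$, $y_{t+1}$ and $y_t-\nabla V(y_t)/2$. Lemma \ref{lem:grad} gives $\|\nabla f(y)\|\le2\|y\|+2\beta$. If $\|y_t\|\le H$, these three points therefore have norm at most $3H+3R\le4H$.

Let $\tau$ be the first time with $\|y_\tau\|>H$, and set $\zeta_t=0$ for $t\ge\tau$. Then (\ref{eqn:unrolled}) holds for $t\le\tau$, and Step 4 gives (\ref{eqn:main}) for all $t\le\tau$ with probability at least $1-\delta$. The right side of (\ref{eqn:main}) is at most $H$ for $t\le T$, so $\tau>T$ on this event.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}
In this section we compare SGD with other algorithms, and show that Theorem \ref{thm:main} is tight in several respects. We take $\Delta=0$ throughout.

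An algorithm knows all numerical parameters, and learns about $f$ by querying a \emph{local oracle}. This means that two functions which agree in a neighborhood of the query point receive the same answer. For example, the oracle may return the value and all derivatives that exist.

\subsection{Deterministic algorithms need exponentially many queries}
Theorem \ref{thm:small} says that GD reaches the radius $\eta Lr/c$. One might hope to do better with momentum, line search, or finite differences at the scale of the noise. The next theorem covers all of these.

\begin{thm}
\label{thm:det}
There is a universal constant $C$ with the following property. Let $\eta,r>0$, $\kappa=L/c\ge C$, $s\in[1,\kappa]$, $N\ge1$, and $d\ge C(s^2\log(2N)+\log\kappa)$. Let the noise be uniform on the ball of radius $r$ in $\R^d$. For every deterministic algorithm making at most $N$ queries, there is an $L$-smooth function $f$ such that:
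\begin{enumerate}
\item Assumption \ref{assump:main} holds with constant $c$ and a point $\xs$ with $\|\xs\|\le\eta Lr/c$;
\item the origin is a strict local minimum of $f$;
\item the output $\hat x$ satisfies $\displaystyle\|\hat x-\xs\|^2\ge\frac sC\cdot\frac{\eta^2Lr^2}c$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:det}.
\end{proof}

With $s=\kappa$, the lower bound is $(\eta Lr/c)^2/C$. So the radius of GD is optimal, up to a constant, among deterministic algorithms whose cost does not depend on the dimension. For $\eta\le1/L$, SGD has mean squared error $O(\eta r^2/c)$, which is smaller by a factor $\Omega(\eta L^2/c)$.

Now take $\eta=1/L$ and start SGD at the local minimum $0$. By (\ref{eqn:mean}),
\[
\E\|y_t-\xs\|^2\le\frac{196\,r^2}{Lc}\qquad\text{for all }t\ge\kappa\log\kappa .
\]
Suppose $\kappa\ge200C$ and $d\ge2C\log\kappa$. Choosing $s=200C$ shows that a deterministic algorithm needs $e^{\Omega(d)}$ queries to guarantee the same accuracy. The noise here does not depend on $f$, so SGD can generate it itself and use the same gradient oracle as its competitors.

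\subsection{No algorithm contracts faster}
At $\eta=1/L$, Theorem \ref{thm:main} reduces the squared initial error by a factor $O(e^{-t/\kappa})$. For strongly convex functions, acceleration replaces $\kappa$ by $\sqrt\kappa$. Under Assumption \ref{assump:main} this is impossible, even with exact gradients.

\begin{thm}
\label{thm:rand}
There is a universal constant $C$ such that for all $\kappa=L/c\ge C$ and $N\ge1$, the following holds in sufficiently high dimension. For every randomized algorithm making at most $N$ queries, there is an $L$-smooth function $f$, satisfying Assumption \ref{assump:main} with constant $c$, $r=0$ and $\|\xs\|\le1$, such that with probability at least $0.9$ the output satisfies
\[
\|\hat x-\xs\|^2\ge\tfrac13e^{-CN/\kappa}.
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:rand}.
\end{proof}

\subsection{The step size range and the radius are tight}
Let $d=1$, and let the $\omega_t$ be independent and uniform on $\{-r,r\}$. The function $f(x)=Lx^2/2$ satisfies Assumption \ref{assump:main} for every $\eta$ and every $c\le L$, and $y_{t+1}=(1-\eta L)(y_t-\eta\omega_t)$. If $\eta\ge2/L$, then $\E y_t^2\ge t\eta^2r^2$. So the range $\eta<2/L$ cannot be enlarged. A flatter parabola shows that the radius is tight.

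\begin{thm}
\label{thm:radius}
Let $f(x)=cx^2/2$ with the noise above, let $\eta c\le1/4$, and put $n=\lfloor1/(2\eta c)\rfloor$. For every $t\ge0$ and every integer $1\le m\le n$,
\[
\Pr\Big(y_{t+n}^2\ge\frac m{64}\cdot\frac{\eta r^2}c\;\Big|\;\F_t\Big)\ge24^{-m}.
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:radius}.
\end{proof}

A window of $T_2\ge n$ steps contains $J=\lfloor T_2/n\rfloor=\Theta(\eta cT_2)$ consecutive trials. Let $\delta\le1/2$, and suppose that $m=\lfloor\log_{24}\frac J{2\delta}\rfloor$ lies in $[1,n]$. Then some trial succeeds with probability at least $1-e^{-2\delta}>\delta$. In this range, the term $\frac{\eta r^2}c\log\frac{\eta cT_2}\delta$ in the squared radius is unavoidable.

\section{Conclusion}
One point strong convexity of the convolved loss controls the whole trajectory of SGD for every step size below $2/L$. Below $c/L^2$, the resulting radius is no better than that of GD. Above it, SGD gains a factor of order $\eta L^2/c$ in squared error, and in high dimension a deterministic algorithm cannot recover this gain without exponentially many queries.

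We have not optimized the numerical constants, or the dependence on $2-\eta L$ as $\eta$ approaches $2/L$. Determining that dependence, and extending the theorem to SGD with momentum, are natural next questions.

\begin{thebibliography}{99}
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem{devolder} O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Mathematical Programming}, 146, 2014.
\bibitem{guille} C. Guille-Escuret, B. Goujaud, A. Ibrahim and I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. arXiv:2203.00342, 2022.
\bibitem{hazan} E. Hazan, K. Y. Levy and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. In \emph{ICML}, 2016.
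\bibitem{hermant} J. Hermant, J.-F. Aujol, C. Dossal and A. Rondepierre. Study of the behaviour of Nesterov accelerated gradient in a non convex setting: the strongly quasar convex case. arXiv:2405.19809, 2024.
\bibitem{hinder} O. Hinder, A. Sidford and N. S. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. arXiv:1906.11985, 2019.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.
\bibitem{jin} C. Jin, L. T. Liu, R. Ge and M. I. Jordan. On the local minima of the empirical risk. In \emph{NeurIPS}, 2018.
\bibitem{jordan} M. I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. In \emph{COLT}, 2023.
\bibitem{kly} R. Kleinberg, Y. Li and Y. Yuan. An alternative view: When does SGD escape local minima? arXiv:1802.06175, 2018.
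\bibitem{kornowski} G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.
\bibitem{lasry} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel Journal of Mathematics}, 55, 1986.
\bibitem{mcdiarmid} C. McDiarmid. Concentration. In \emph{Probabilistic Methods for Algorithmic Discrete Mathematics}. Springer, 1998.
\bibitem{mohtashami} A. Mohtashami, M. Jaggi and S. U. Stich. Special properties of gradient descent with large learning rates. arXiv:2205.15142, 2022.
\bibitem{moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93, 1965.
\bibitem{nitanda} A. Nitanda, R. Kikuchi, S. Maeda and D. Wu. Why is parameter averaging beneficial in SGD? An objective smoothing perspective. arXiv:2302.09376, 2023.
\bibitem{sato} N. Sato and H. Iiduka. Using stochastic gradient descent to smooth nonconvex functions: Analysis of implicit graduated optimization. arXiv:2311.08745, 2023.
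\bibitem{vardhan} H. Vardhan and S. U. Stich. Tackling benign nonconvexity with smoothing and stochastic gradients. arXiv:2202.09052, 2022.
\bibitem{woodworth} B. Woodworth and N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.
\bibitem{yue} P. Yue, C. Fang and Z. Lin. On the lower bound of minimizing Polyak--\L ojasiewicz functions. In \emph{COLT}, 2023.
\end{thebibliography}

\newpage
\appendix

\section{Discussions on the assumptions}
\label{app:discussion}
In \cite{kly} the noise at $x$ has a law $W(x)$, and the inequality in Assumption \ref{assump:main} is required at $y=x-\eta\nabla f(x)$. This corresponds to $\W(y)=\{W(x):x-\eta\nabla f(x)=y\}$. If $f$ is $L$-smooth and $\eta L<1$, then $x\mapsto y+\eta\nabla f(x)$ is a contraction, so $\W(y)$ has exactly one element. The two assumptions on $\R^d$ therefore coincide throughout their range of step sizes. In general, some points $y$ may not be of the form $x-\eta\nabla f(x)$. At such points we only ask that some mean zero distribution obeying the noise bound satisfy the inequality. For state independent noise, $\W(y)=\{W\}$ for all $y$.

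The definition of smoothness in \cite{kly} displays only the upper quadratic bound, but the proof uses that $\nabla f$ is $L$-Lipschitz, and we read the hypothesis in that sense. The proof also uses $\|\nabla f(x)\|\le L\|x-\xs\|$, and hence $\nabla f(\xs)=0$, which we do not need.

The condition $c\le L$ is automatic when Assumption \ref{assump:main} holds on all of $\R^d$. Indeed, Lemma \ref{lem:grad} gives $\|\E\nabla f(y-\eta\omega)\|\le L\|y-\xs\|+O(1)$ as $\|y\|\to\infty$.

\section{Proof for Lemma \ref{lem:grad}}
\label{app:grad}
\begin{proof}
We follow the four point argument known for $\Delta=0$ (see \cite[Property 1]{hermant}). Let $g=\nabla f(x)$, $g'=\nabla f(x')$ and $z_\pm=\frac{x+x'}2\pm h$. For either sign,
\[
\frac L2\big(\|z_\pm-x\|^2+\|z_\pm-x'\|^2\big)+2\Delta=L\|h\|^2+\frac L4\|x-x'\|^2+2\Delta\triangleq E .
\]
Bound $f(z_+)$ from below using $x'$ and from above using $x$, and do the opposite for $f(z_-)$:
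\begin{align*}
f(x')+\ip{g'}{z_+-x'}&\le f(x)+\ip g{z_+-x}+E,\\
f(x)+\ip g{z_--x}&\le f(x')+\ip{g'}{z_--x'}+E .
\end{align*}
Their sum gives $\ip{g'-g}h\le E$. Taking $h=(g'-g)/(2L)$ proves the lemma.
\end{proof}

\section{Proof for Theorem \ref{thm:small}}
\label{app:small}
\begin{proof}
Since $\|\nabla f(y-\eta\omega)-\nabla f(y)\|\le\eta Lr$, Assumption \ref{assump:main} gives
\[
\ip{\nabla f(y)}{y-\xs}\ge c\|y-\xs\|^2-\eta Lr\|y-\xs\| .
\]
Hence $c\|y-\xs\|\le\|\nabla f(y)\|+\eta Lr$, which locates the stationary points. Integrating along the segment from $\xs$ gives $f(y)-f(\xs)\ge\frac c2\|y-\xs\|^2-\eta Lr\|y-\xs\|$, so $f$ is bounded below. A GD step of size $\eta'<2/L$ decreases $f$ by at least $\eta'(1-\eta'L/2)\|\nabla f(x_t)\|^2$. Therefore $\nabla f(x_t)\to0$, and the claim about GD follows. Finally, if $\eta<c/L^2$, then $0<\lambda_0\le2\eta c$ and $b\ge\eta^2r^2$. So (\ref{eqn:ratio}) gives $(\eta Lr/c)^2\le\eta r^2/c\le2b/\lambda_0$.
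\end{proof}

\section{Proof for Theorem \ref{thm:det}}
\label{app:det}
In this appendix and the next, $\theta:\R\to[0,1]$ is a fixed nonincreasing $C^\infty$ function with $\theta=1$ on $(-\infty,1]$, $\theta=0$ on $[2,\infty)$, and $|\theta'|\le2$. All implied constants are universal. Bounds on Hessians hold almost everywhere; for a function with locally Lipschitz gradient, such a bound is also a Lipschitz constant for the gradient.

\begin{proof}
We build a function that equals $\|x\|^2$ near every query of the algorithm, but is a shifted parabola at almost all points that the noise samples.

By the rescaling $f\mapsto c(\eta r)^2f(\cdot/(\eta r))$, we may assume that $c=1$, $L=\kappa$, and $\xi\triangleq\eta\omega$ is uniform on the unit ball. For a universal constant $C_1\ge1$ chosen below, put
\[
D\triangleq\frac{\sqrt{s\kappa}}{C_1}\le\frac\kappa{C_1},\qquad a\triangleq\frac D{4s}\le\frac D4 .
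\]
We choose $C$ last. In particular $C\ge64C_1^2$, so $D\ge8$.

\medskip\noindent
\textbf{Step 1.} We choose $\xs$. Run the algorithm on the function $\|x\|^2$. Let $Q$ consist of its queries, its output and the origin, so $|Q|\le N+2$. For $v$ uniform on $\{\pm d^{-1/2}\}^d$ and $\|q\|\le27D$, Theorem \ref{thm:azuma} gives
\[
\Pr(|\ip vq|>a)\le2\exp\Big(-\frac d{2(108s)^2}\Big).
\]
Since $d\ge Cs^2\log(2N)$, a union bound yields a unit vector $v$ with $|\ip vq|\le a$ for all $q\in Q$ of norm at most $27D$. Set $\xs\triangleq Dv$. For these $q$ we have $\ip v{\xs-q}\ge D-a$, and the other points of $Q$ are at distance at least $26D$ from $\xs$. Thus
\begin{equation}
\dist(\xs,Q)\ge\tfrac34D .
\label{eqn:far}
\end{equation}

\medskip\noindent
\textbf{Step 2.} We construct a cutoff around $Q$ whose smoothness does not depend on $Q$ or $d$. Following \cite{lasry}, let
\[
\psi(x)\triangleq\sup_z\big\{\dist(z,Q)^2-2\|z-x\|^2\big\}.
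\]
Taking $z=x$, and using $\dist(z,Q)^2\le2\dist(x,Q)^2+2\|z-x\|^2$, we see that
\[
\dist(x,Q)^2\le\psi(x)\le2\dist(x,Q)^2 .
\]
The function $m(z)\triangleq\|z\|^2-\dist(z,Q)^2=\max_{q\in Q}(2\ip qz-\|q\|^2)$ is convex, and
\[
\psi(x)=2\|x\|^2-\min_z\big\{m(z)+\|z-2x\|^2\big\}.
\]
For convex $m$, the envelope $w\mapsto\min_z\{m(z)+\|z-w\|^2\}$ has a $2$-Lipschitz gradient \cite{moreau}. So $\psi$ is $12$-smooth. As $\psi\ge0$, this implies $\|\nabla\psi\|^2\le24\psi$.

Put $\chi\triangleq\theta(8\psi)$. Then $\chi=1$ within distance $1/4$ of $Q$, and $\chi=0$ outside $B\triangleq\{x:\dist(x,Q)\le1/2\}$. Its gradient and Hessian are $O(1)$, because they vanish unless $\psi\le1/4$.

\medskip\noindent
\textbf{Step 3.} We define $f$ and check that it is smooth. Let
\[
p(x)\triangleq\ip vx\,\theta\Big(\frac{\|x\|}{13D}\Big),\qquad f(x)\triangleq\|x\|^2-2D\,p(x)\,(1-\chi(x)).
\]
We have $\|\nabla p-v\|\le5$ everywhere, $\nabla p=v$ for $\|x\|\le13D$, and $p=0$ for $\|x\|\ge26D$. If $x\in B$ and $p(x)\ne0$, then a nearest point of $Q$ has norm at most $27D$, so $|p(x)|\le a+1/2$. By the product rule, there is a universal $C_2\ge1$ such that
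\[
\|\nabla^2p\|\le C_2,\qquad\|\nabla(p\chi)\|\le C_2(1+a),\qquad\|\nabla^2(p\chi)\|\le C_2(1+a).
\]
With $C_1\triangleq10C_2$, we get
\[
\|\nabla^2f\|\le2+2DC_2(2+a)\le2+\frac{4C_2\kappa}{C_1}+\frac{C_2\kappa}{2C_1^2}\le\kappa .
\]

\medskip\noindent
\textbf{Step 4.} We verify Assumption \ref{assump:main}. We have $\E\nabla f(y-\xi)=2(y-\xs)+e_1+e_2$, where
\[
e_1\triangleq-2D\,\E[\nabla p(y-\xi)-v],\qquad e_2\triangleq2D\,\E\nabla(p\chi)(y-\xi).
\]
It suffices to show $\|e_1+e_2\|\le\|y-\xs\|$. Always $\|e_1\|\le10D$. Moreover $e_1=0$ when $\|y-\xs\|\le11D$, since then $\|y-\xi\|\le13D$. Comparing volumes gives $\Pr(y-\xi\in B)\le(N+2)2^{-d}$. Since $a\le\kappa$, the lower bound on $d$ yields
\[
\|e_2\|\le2DC_2(1+\kappa)(N+2)2^{-d}\le D/4 .
\]
If $\|y-\xs\|\le D/4$, then (\ref{eqn:far}) gives $\dist(y-\xi,Q)\ge D/2-1>1/2$, so $e_1=e_2=0$. If $D/4<\|y-\xs\|\le11D$, then $\|e_1+e_2\|\le D/4$. If $\|y-\xs\|>11D$, then $\|e_1+e_2\|\le11D$. This covers all cases.

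\medskip
Finally, $f(x)=\|x\|^2$ in a neighborhood of $Q$. So the origin is a strict local minimum, and by induction the algorithm makes the same queries and returns the same output on $f$ as on $\|x\|^2$. By (\ref{eqn:far}), $\|\hat x-\xs\|^2\ge\frac9{16}D^2\ge s\kappa/C$. Also $\|\xs\|=D\le\kappa$. Undoing the rescaling multiplies distances by $\eta r$, which gives the theorem.
\end{proof}

\section{Proof for Theorem \ref{thm:rand}}
\label{app:rand}
\begin{proof}
We spread $\xs$ over hidden orthogonal directions, in such a way that each query reveals only one of them.

\medskip\noindent
\textbf{Step 1.} We define the function. Let $\alpha\in(0,1/8]$ be chosen below, and put $\epsilon=4\alpha$ and $n=N+\lceil1/\epsilon\rceil$. Define $w_i>0$ by $w_i^2=\epsilon(1-\epsilon)^{i-1}$ for $1\le i\le n$. Given orthonormal vectors $v_1,\dots,v_n$, let $\xs\triangleq\sum_iw_iv_i$, so that $\|\xs\|\le1$. We use the coordinates $u_i\triangleq\ip{v_i}x/w_i$, with $u_0\triangleq1$. Define
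\begin{gather*}
\Psi(u)\triangleq1-\theta(4u),\qquad
\Phi(u)\triangleq\int_{-\infty}^u\big(2-|\tau+1-2\alpha|\big)_+\,d\tau,\\
\Gamma(u)\triangleq\int_u^\infty\min\{1,(-1-\tau)_+\}\,d\tau .
\end{gather*}
Thus $\Psi$ is nondecreasing, equals $0$ for $u\le1/4$, and equals $1$ for $u\ge1/2$. Also $0\le\Phi\le4$, and $\Gamma=0$ for $u\ge-1$. All three have first and second derivatives $O(1)$. For $M\ge1$, let
\[
h(x)\triangleq\sum_{i=1}^nw_i^2\big[\Gamma(u_i)-\Psi(u_{i-1})\Phi(u_i)\big],\qquad
f(x)\triangleq\alpha\|x\|^2+\theta\Big(\frac{\|x\|}M\Big)h(x).
\]
Since the $w_i$ decrease, the derivative of $h$ along $v_i$ is $O(w_i)$, and its Hessian in the basis $(v_i)$ is tridiagonal with entries $O(1)$. Hence $\|\nabla h\|$ and $\|\nabla^2h\|$ are $O(1)$, and $|h(x)|=O(1+\|x\|)$. So the gradient and Hessian of $\theta(\|x\|/M)h(x)$ are bounded by a universal constant $C_3$, for every $M\ge1$.

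Set $\alpha\triangleq(C_3+1)/\kappa$, which is at most $1/8$ if $C$ is large, and $M\triangleq1+\kappa$. Then $f$ is $\alpha\kappa$-smooth.

\medskip\noindent
\textbf{Step 2.} We show that $\ip{\nabla f(x)}{x-\xs}\ge\alpha\|x-\xs\|^2$. The function $(c/\alpha)f$ then has the constants required in the theorem.

If $\|x\|>M$, then $\|\nabla f(x)-2\alpha(x-\xs)\|\le1+C_3=\alpha\kappa\le\alpha\|x-\xs\|$, which suffices. Let $\|x\|\le M$, and write $z_i=1-u_i$. Then
\begin{align*}
\ip{2\alpha x}{x-\xs}-\alpha\|x-\xs\|^2&\ge\alpha\sum_iw_i^2(z_i^2-2z_i),\\
\ip{\nabla h(x)}{x-\xs}&=\sum_iw_i^2\big[z_i\Psi(u_{i-1})\Phi'(u_i)-z_i\Gamma'(u_i)+z_{i-1}\Psi'(u_{i-1})\Phi(u_i)\big].
\end{align*}
The last term in the bracket is nonnegative, because $\Psi'(u)=0$ for $u\ge1/2$. So it is enough to prove $\sum_iw_i^2A_i\ge0$, where
\[
A_i\triangleq\alpha(z_i^2-2z_i)+z_i\Psi(u_{i-1})\big(2-|2-2\alpha-z_i|\big)_++z_i\min\{1,(z_i-2)_+\}.
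\]
We record three facts.
\begin{enumerate}
\item If $z_i<0$, the middle term is at least $2\alpha z_i$ and the last is zero, so $A_i\ge0$. If $z_i\ge0$, the last two terms are nonnegative. So $A_i\ge-\alpha$ always.
\item If $\Psi(u_{i-1})=1$ and $0\le z_i\le1/2$, the middle term is $z_i(z_i+2\alpha)$, so $A_i\ge0$.
\item If $\Psi(u_{i-1})=1$ and $z_i>1/2$, then $A_i\ge1/4-\alpha$. Indeed, the middle term is at least $z_i/2$ for $z_i\le3$, and the last term is $z_i$ for $z_i\ge3$.
\end{enumerate}
If all $z_i\le1/2$, then all $\Psi(u_{i-1})=1$ and all $A_i\ge0$. Otherwise let $k$ be the first index with $z_k>1/2$. Then $\Psi(u_{i-1})=1$ for $i\le k$, and
\[
\sum_iw_i^2A_i\ge\frac{w_k^2}4-\alpha\sum_{i\ge k}w_i^2\ge w_k^2\Big(\frac14-\frac\alpha\epsilon\Big)=0 .
\]

\medskip\noindent
\textbf{Step 3.} We bound the progress of the algorithm, which we may assume makes exactly $N$ queries. Choose $(v_1,\dots,v_n)$ uniformly among orthonormal frames in $\R^d$. Let $f_t$ be defined like $f$, keeping only the terms $i\le t$ of $h$. Consider the simulated run in which the $t$-th query is answered according to $f_t$. Call its queries $\tilde x_1,\dots,\tilde x_N$ and its output $\tilde x_{N+1}$.

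The point $\tilde x_t$ is determined by the random seed and $v_1,\dots,v_{t-1}$. Given these, each $v_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Chebyshev's inequality,
\[
\Pr\big(\|\tilde x_t\|\le2M\text{ and }|\ip{v_j}{\tilde x_t}|\ge w_j/4\big)\le\frac{64M^2}{(d-N)w_n^2}.
\]
There are at most $n^2$ such events. For large $d$, none occurs with probability at least $0.9$.

In that case, each $\tilde x_t$ either has norm greater than $2M$, or has $|u_j|<1/4$ for all $j\ge t$. Either way, $f=f_t$ in a neighborhood of $\tilde x_t$. By induction the true run equals the simulated run, so $\hat x=\tilde x_{N+1}$. If $\|\hat x\|>2M$, then $\|\hat x-\xs\|\ge1$. Otherwise
\[
\|\hat x-\xs\|^2\ge\frac9{16}\sum_{j=N+1}^nw_j^2\ge\frac9{16}\Big(1-\frac1e\Big)(1-\epsilon)^N\ge\frac13e^{-2\epsilon N}.
\]
Here $2\epsilon=8(C_3+1)/\kappa\le C/\kappa$. By averaging, some fixed frame gives this bound with probability at least $0.9$ over the seed.
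\end{proof}

\section{Proof for Theorem \ref{thm:radius}}
\label{app:radius}
\begin{proof}
Since $y_{t+1}=(1-\eta c)(y_t-\eta\omega_t)$, we have
\[
y_{t+n}=(1-\eta c)^ny_t+\sum_{j=1}^na_j\sigma_j,\qquad a_j=\eta r(1-\eta c)^j\ge\frac{\eta r}2,
\]
where the $\sigma_j$ are independent uniform signs, independent of $\F_t$. Split the indices into $m$ groups, each of size at least $n/(2m)$. The sum $Y$ over one group is symmetric, with $\E Y^2\ge n\eta^2r^2/(8m)$ and $\E Y^4\le3(\E Y^2)^2$. The Paley--Zygmund inequality gives
\[
\Pr\Big(Y^2\ge\tfrac12\E Y^2\Big)\ge\frac{(\E Y^2)^2}{4\,\E Y^4}\ge\frac1{12}.
\]
So with probability at least $1/24$, the sum $Y$ has the sign of $y_t$ (positive, if $y_t=0$) and $|Y|\ge\frac{\eta r}4\sqrt{n/m}$. With probability at least $24^{-m}$ this happens in all groups. Then $y_{t+n}^2\ge mn\eta^2r^2/16$, and $n\ge1/(4\eta c)$ finishes the proof.
\end{proof}

\end{document}
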